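# Approximate Counting of Linear Extensions in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of linear extensions of a partial order on $n$ elements is #P-hard to compute, but it can be approximated in randomized polynomial time. The known polynomial-time schemes simulate Markov chains for polynomially many consecutive steps. We give a scheme that takes $O(\log^2(n/\varepsilon))$ parallel time on polynomially many processors, for every partial order and every relative error $\varepsilon$. The problem is thus in $\mathrm{RNC}^2$. The scheme obtains each sample from the minimizer of a single random convex function, found by one round of bipartite matching tests. Its analysis rests on a lattice version of Parisi–Sourlas dimensional reduction with polynomial error bounds. We also give a converse reduction, showing that approximate counting of linear extensions and bipartite perfect matching are equivalent under randomized reductions of logarithmic depth.

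## 1. Introduction

When a counting problem is #P-hard, the usual remedy is to estimate the count from random samples, and the usual source of samples is a Markov chain. This recipe has produced many fully polynomial-time randomized approximation schemes, but it makes limited use of parallelism. Different samples can be drawn simultaneously (Harris et al., 2026), yet each one ends a long sequence of dependent steps. Polylogarithmic parallel time has mainly been achieved under additional assumptions: for example, when the count is a determinant (Anari et al., 2021), when the variables of a rapidly mixing chain have bounded influence on each other (Liu & Yin, 2022), or when the target density is smooth and well conditioned (Anari et al., 2024).

This paper concerns a problem to which those results are not known to apply: counting the linear extensions of a partial order on $n$ elements. Brightwell and Winkler (1991) proved that the problem is #P-complete, while the volume algorithm of Dyer et al. (1991) approximates the count in polynomial time. Faster samplers (Bubley & Dyer, 1999; Wilson, 2004; Huber, 2006) led to the bound
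$$O(\varepsilon^{-2}n^5\log^2 n\,\log\delta^{-1})$$
of Talvitie and Koivisto (2024, Theorem 9), for relative error $\varepsilon$ and failure probability $\delta$. Recently, Wang (2026) reduced the time per sample from $O(n^3\log n)$ to $O(n^2\log n)$, with a corresponding gain for counting, by showing that the random-to-random shuffle mixes in $O(n\log n)$ steps.

That number of steps is tight for the shuffle. Even with a processor for every sample, all these schemes take polynomial time, and we know of no earlier scheme with polynomial work and parallel time $n^{o(1)}$. We therefore ask: *Is a long sequential computation necessary for estimating the number of linear extensions?*

We show that it is not. Our main result, Theorem 12, is a scheme with parallel time
$$O\big(\log^2(n/\varepsilon)+\log\log\delta^{-1}\big)$$
and total work $(n/\varepsilon)^{O(1)}\log\delta^{-1}$. The improvement is in parallel time; the total work is a polynomial of much higher degree than in the sequential schemes.

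The argument has three parts. First, in Section 3, we place a copy of a convex potential $U$ at each site of a two-dimensional torus, couple neighboring copies, and add a random linear term. We prove that the minimizer, read at one site, has approximately the distribution with density proportional to $\mathrm e^{-U}$. Second, in Section 4, we choose $U$ to encode the partial order and reduce the minimization to bipartite matching, which determinants solve in parallel. Third, in Section 5, we reduce bipartite matching back to approximate counting. Any asymptotic improvement of our parallel time would thus improve the $O(\log^2 n)$ bound for matching.

The first part builds on *dimensional reduction*, discovered by Parisi and Sourlas (1979) and proved in the continuum by Klein et al. (1984) and Albeverio et al. (2020). An algorithm needs a finite lattice and error bounds polynomial in all parameters, and we prove such a version directly. Sampling by minimizing a randomly perturbed energy is also known as *perturb-and-MAP* (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012), whose tractable variants are in general biased. Here the two added dimensions make the bias arbitrarily small.

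Section 2 collects the tools we need, and Section 6 discusses the limitations of the scheme.

## 2. Preliminaries

This section fixes notation and recalls standard facts. We write $|x|$ for the Euclidean norm and $\|A\|$ for the operator norm. All constants hidden by $O(\cdot)$ are absolute.

### 2.1 Partial Orders and Their Cones

Let $P=(V,\prec)$ be a poset on $n$ elements, given by the matrix of its order relation. We write $\mathcal L(P)$ for its set of linear extensions and $\ell(P)$ for their number. The *order cone* of $P$ is
$$\mathcal C:=\{x\in\mathbb R^V: x_a\le x_b \text{ whenever } a\prec b\}.$$
The relative order of independent, identically distributed continuous variables is uniform and independent of their sorted values. This gives the following.

**Lemma 1** (Order cone). *Let the coordinates of $x$ be independent with a common continuous distribution. Then $\Pr(x\in\mathcal C)=\ell(P)/n!$. Given $x\in\mathcal C$, the order of the coordinates is uniform on $\mathcal L(P)$, and the sorted values keep their unconditional distribution.*

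### 2.2 Basics of Approximation and Sampling

A random variable is an *$(\varepsilon,\delta)$-approximation* of $r>0$ if it lies in $[r/(1+\varepsilon),\,r(1+\varepsilon)]$ with probability at least $1-\delta$. The median of $O(\log\delta^{-1})$ independent $(\varepsilon,1/4)$-approximations is an $(\varepsilon,\delta)$-approximation (Jerrum et al., 1986).

The *Wasserstein distance* $W(X,\mu)$ is the minimum of $\mathbf E|X-Y|$ over couplings with $Y\sim\mu$. By Kantorovich duality, it is also the supremum of $\mathbf Ef(X)-\mathbf Ef(Y)$ over 1-Lipschitz functions $f$. A sum of $m$ independent random signs is within Wasserstein distance 1 of $\mathcal N(0,m)$ (Goldstein, 2010).

Gaussian integration by parts states that $\mathbf E[\xi_j f(\xi)]=\sigma^2\,\mathbf E[\partial_j f(\xi)]$ for $\xi\sim\mathcal N(0,\sigma^2I)$. We need one consequence.

**Lemma 2** (Antisymmetry). *Let $\xi\sim\mathcal N(0,\sigma^2I)$, and let $D$ be an antisymmetric matrix. Let $A(\xi)$ be a bounded $C^1$ function with bounded gradient, and $B(\xi)$ a $C^2$ function with bounded first and second derivatives. Then*
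$$\mathbf E[A\,\nabla B\cdot D\xi]=\sigma^2\,\mathbf E[\nabla B\cdot D\nabla A].$$

*Proof.* The left side equals $\sigma^2\sum_{i,j}D_{ij}\,\mathbf E[\partial_iB\,\partial_jA+A\,\partial_i\partial_jB]$. The second derivatives cancel by antisymmetry. □

Call a $C^3$ function $U:\mathbb R^n\to\mathbb R$ *$K$-regular* if $\nabla U(0)=0$, the eigenvalues of $\nabla^2U$ lie in $[1,K]$, and $\nabla^2U$ is $K$-Lipschitz in operator norm. Let $\mu_U$ be the distribution with density proportional to $\mathrm e^{-U}$. A *test map* is a $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ whose values and Jacobian matrices have norm at most 1.

**Lemma 3** (Stein's method). *Let $U$ be $K$-regular, let $X$ be an integrable random vector, and let $\eta>0$. Suppose that*
$$\big|\mathbf E[\operatorname{div}F(X)-F(X)\cdot\nabla U(X)]\big|\le\eta$$
*for every test map $F$. Then $W(X,\mu_U)\le 3\sqrt{n\eta}+K\eta$.*

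Bounds of this kind are due to Mackey and Gorham (2016). Appendix A proves this version.

### 2.3 Basics of Parallel Computation

We use logspace-uniform Boolean circuits of bounded fan-in with random input bits. The *depth* of a circuit is its parallel time, and its *size*, the number of wires, is its work. The class $\mathrm{RNC}^2$ corresponds to polynomial size and depth $O(\log^2 n)$. Estimates are output as floating-point numbers.

Polynomially many numbers of logarithmic length can be added or sorted in logarithmic depth. Transitive closure takes depth $O(\log^2n)$, so our main bound also holds when the poset is given by an arbitrary acyclic digraph.

A *matching circuit* may in addition use gates that test whether a bipartite graph has a perfect matching. Each such gate has depth 1, and no path may pass through two of them. Thus all the tests are made in a single round.

**Lemma 4** (Matching tests). *A matching circuit of size at most $S$ and depth $O(\log S)$ can be simulated, with error probability at most $\zeta$, by an ordinary circuit of size $(S/\zeta)^{O(1)}$ and depth $O(\log^2(S/\zeta))$.*

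*Proof.* Replace the ones in an $m\times m$ biadjacency matrix by independent random $b$-bit integers. The determinant vanishes if there is no perfect matching, and otherwise vanishes with probability at most $m2^{-b}$ (Lovász, 1979). Integer determinants have circuits of polynomial size and squared logarithmic depth (Berkowitz, 1984). Take $b=\lceil\log_2(S^2/\zeta)\rceil$ and apply the union bound. □

## 3. Sampling by Energy Minimization

This section shows how to sample approximately from $\mu_U$, for any $K$-regular $U$, by solving one convex minimization problem. We define the problem in Section 3.1 and bound the sensitivity of its solution in Section 3.2. Section 3.3 derives the key identity, and Section 3.4 uses it to verify the condition of Lemma 3.

### 3.1 A Random Energy on the Torus

Fix an integer $s\ge5$ and put
$$\alpha:=s^{-2},\qquad N:=s^4,\qquad \mathbb T:=\mathbb Z^2/N\mathbb Z^2 .$$
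A *field* is a function $\mathbb T\to\mathbb R^n$, which we also view as a periodic function on $\mathbb Z^2$. We write $z'\equiv z$ if $z'-z\in N\mathbb Z^2$. With $e_1,e_2$ the unit vectors of $\mathbb Z^2$, define
$$\Delta f(z):=\sum_{i=1}^2\big(f(z+e_i)-2f(z)+f(z-e_i)\big),\qquad D_if(z):=\frac{f(z+e_i)-f(z-e_i)}2 .$$
On fields, $-\Delta$ is symmetric with eigenvalues in $[0,8]$, and $D_i$ is antisymmetric.

Given a field $\xi$, define the *energy* of a field $\phi$ by
$$\mathcal E_\xi(\phi):=\sum_{z\in\mathbb T}\Big(\frac12\sum_{i=1}^2|\phi(z+e_i)-\phi(z)|^2+\alpha^2U(\phi(z))-\alpha\,\xi(z)\cdot\phi(z)\Big).$$
The eigenvalues of its Hessian lie in $[\alpha^2,9K]$. Hence it has a unique minimizer $\phi=\phi_\xi$, characterized by
$$-\Delta\phi+\alpha^2\nabla U(\phi)=\alpha\xi. \tag{1}$$
By the inverse function theorem, $\xi\mapsto\phi_\xi$ is $C^2$ with bounded first and second derivatives. It is $\alpha^{-1}$-Lipschitz and maps $0$ to $0$.

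For the rest of this section, the coordinates of $\xi$ are independent $\mathcal N(0,4\pi)$ variables, $\phi:=\phi_\xi$, and $X:=\phi(0)$. The distribution of $\phi$ is invariant under translations of the torus.

### 3.2 The Linearized Equation

Put $H(z):=\nabla^2U(\phi(z))$, and let $L:=-\Delta+\alpha^2H$ act on functions on $\mathbb Z^2$. We compare its inverse with a random walk.

Start a simple random walk at the origin of $\mathbb Z^2$, and stop it before each step with probability $\alpha^2/(4+\alpha^2)$. Let $p$ be the distribution of its final position, which has exponential tails. The expected number of steps is $4/\alpha^2$. An unstopped walk is at any given site after $t$ steps with probability $O(1/(t+1))$. Consequently,
$$\sum_z|z|^2p(z)=4s^4,\qquad \max_zp(z)=O(\alpha^2\ln s). \tag{2}$$

**Lemma 5** (Green's function). *On bounded functions, $L$ has an inverse $G$ whose matrix-valued kernel satisfies $\alpha^2\|G(z,z')\|\le p(z-z')$. Moreover, $g(z):=G(z,0)$ satisfies*
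$$\sum_{z\in\mathbb Z^2}\alpha^2H(z)g(z)=I,\qquad L(z_ig)=-2D_ig, \tag{3}$$
*where $z_ig$ denotes the function $z\mapsto z_ig(z)$.*

*Proof.* Put $M(z):=(4I+\alpha^2H(z))^{-1}$, so that $\|M(z)\|\le1/(4+\alpha^2)$. The Neumann series expresses $G(z,z')$ as the sum of $M(z^0)\cdots M(z^t)$ over all walks $z=z^0,\dots,z^t=z'$. Bounding each factor gives the kernel estimate.

The function $Lg$ equals $I$ at the origin and vanishes elsewhere. Summing over $z$ gives the first identity, since $\sum_z\Delta g(z)=0$. The second follows from $\Delta(z_ig)=z_i\Delta g+2D_ig$ and $z_iLg=0$. □

Since $H$ is periodic, $G$ restricts to a symmetric operator on fields. Its block column at the origin is $\bar g(z):=\sum_{z'\equiv z}g(z')$. Differentiating (1) shows that the derivative of $\xi\mapsto\phi_\xi$ is $\alpha G$.

**Lemma 6** (Moments). *For every $z$ and $i$,*
$$\mathbf E|\phi(z)|^2=O(n\ln s),\qquad \mathbf E|\phi(z+e_i)-\phi(z)|^2=O(\alpha^2n\ln s).$$

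*Proof.* Multiply (1) by $\phi$, average over the torus, and take expectations. Translation invariance and Gaussian integration by parts give
$$\sum_{i=1}^2\mathbf E|\phi(e_i)-\phi(0)|^2+\alpha^2\,\mathbf E[X\cdot\nabla U(X)]=\alpha\,\mathbf E[\xi(0)\cdot\phi(0)]=4\pi\alpha^2\,\mathbf E\operatorname{tr}\bar g(0).$$
By Lemma 5 and (2), the right side is at most
$$4\pi n\sum_{z\equiv0}p(z)\le4\pi n\big(p(0)+4s^4/N^2\big)=O(\alpha^2n\ln s).$$
Both claims follow because $x\cdot\nabla U(x)\ge|x|^2$. □

### 3.3 Correlation and Response

Fix a test map $F$, and let $J$ be the matrix with columns $\nabla F_j(X)$. For $z\in\mathbb Z^2$, define the *correlation* and the *response*
$$c(z):=\mathbf E\big[F(X)\cdot\nabla U(\phi(z))\big],\qquad k(z):=\alpha^2\,\mathbf E\operatorname{tr}\big(H(z)g(z)J\big).$$
By Lemma 5,
$$|k(z)|\le nKp(z),\qquad \sum_{z\in\mathbb Z^2}k(z)=\mathbf E\operatorname{div}F(X). \tag{4}$$
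To apply Lemma 3, we must therefore show that $c(0)$ is close to $\sum_zk(z)$. The next result links the two functions. It is a lattice counterpart of a supersymmetric Ward identity in the theory of Parisi and Sourlas (1979).

**Proposition 7.** *For every $z\in\mathbb Z^2$ and $i\in\{1,2\}$,*
$$D_ic(z)=-2\pi\sum_{z'\equiv z}z_i'\,k(z')+O(K^2\alpha^2n\ln s).$$

*Proof.* Regard $A_j:=F_j(\phi(0))$ and $B_j:=\partial_jU(\phi(z))$ as functions of $\xi$. The gradient of $A_j$ is the field $\alpha\bar g\,\nabla F_j(X)$. For any field $f$, the product $\nabla B_j\cdot f$ is the $j$th coordinate of $H(z)(\alpha Gf)(z)$. Applying Lemma 2 with $D=D_i$ and summing over $j$ gives
$$\mathbf E\big[F(X)\cdot H(z)(\alpha GD_i\xi)(z)\big]=4\pi\alpha^2\,\mathbf E\operatorname{tr}\big(H(z)(GD_i\bar g)(z)J\big). \tag{5}$$

Consider first the right side. Sum the second identity of (3) over each congruence class and apply $G$. This yields
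$$(GD_i\bar g)(z)=-\frac12\sum_{z'\equiv z}z_i'\,g(z').$$
As $H$ is periodic, the right side of (5) is exactly $-2\pi\sum_{z'\equiv z}z_i'k(z')$.

For the left side, let
$$\rho:=D_i(\nabla U\circ\phi)-HD_i\phi$$
be the error in the discrete chain rule. Taylor's theorem gives
$$|\rho(z)|\le\frac K4\Big(|\phi(z+e_i)-\phi(z)|^2+|\phi(z-e_i)-\phi(z)|^2\Big),$$
so $\mathbf E|\rho(z)|=O(K\alpha^2n\ln s)$ by Lemma 6. The same bound holds for $\mathbf E|(\alpha^2G\rho)(z)|$, because $|(\alpha^2G\rho)(z)|\le\sum_{z'}p(z-z')|\rho(z')|$.

Applying $D_i$ to (1) gives $LD_i\phi+\alpha^2\rho=\alpha D_i\xi$. Therefore
$$H\,\alpha GD_i\xi=HD_i\phi+H\,\alpha^2G\rho=D_i(\nabla U\circ\phi)-\rho+H\,\alpha^2G\rho.$$
Thus the left side of (5) is $D_ic(z)+O(K^2\alpha^2n\ln s)$. □

### 3.4 The Distribution at the Origin

In the plane, the vector field $y/(2\pi|y|^2)$ has a unit point mass as its divergence, and its inner product with $y$ is constant. This is the reason for using two dimensions. We sum Proposition 7 against a truncated version of this vector field.

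**Theorem 8** (Dimensional reduction on a lattice). *For every $K$-regular $U$ and every integer $s\ge5$,*
$$W\big(\phi_\xi(0),\mu_U\big)=O\Big(nK^3\sqrt{(\ln s)/s}\Big).$$

*Proof.* Fix a smooth nonincreasing function $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Put $r:=s$, $R:=s^3$, and
$$w(y):=\frac{y}{2\pi|y|^2}\Big(\chi(|y|/R)-\chi(|y|/r)\Big),\qquad y\in\mathbb R^2 .$$
This function vanishes unless $r\le|y|\le2R$. The quantity $2\pi\,y\cdot w(y)$ lies in $[0,1]$, and it equals 1 when $2r\le|y|\le R$. Furthermore,
$$\operatorname{div}w=\theta_r-\theta_R,\qquad\text{where}\quad\theta_t(y):=t^{-2}\theta(y/t),\quad\theta(y):=-\frac{\chi'(|y|)}{2\pi|y|}.$$
Here $\theta$ is a smooth probability density supported in the disc of radius 2.

We have $|w(y)|\le1/\max\{|y|,r\}$, and the second derivatives of $w$ are $O(\max\{|y|,r\}^{-3})$. Write $D\cdot w:=D_1w_1+D_2w_2$. With all sums over $\mathbb Z^2$, it follows that
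$$\sum_z|w(z)|=O(R),\qquad \sum_z\big|D\cdot w(z)-\operatorname{div}w(z)\big|=O(1/r). \tag{6}$$
We evaluate $S:=\sum_zc(z)\,D\cdot w(z)$ in two ways.

*First evaluation.* Let $\bar w(z):=\sum_{z'\equiv z}w(z')$. Summation by parts, Proposition 7, and $R\alpha^2=1/s$ give
$$S=-\sum_z\sum_{i=1}^2w_i(z)D_ic(z)=\sum_z2\pi\big(z\cdot\bar w(z)\big)k(z)+O\Big(\frac{nK^2\ln s}{s}\Big).$$
Since $2R<N/2$, we have $|\bar w|\le1/r$ everywhere and $\bar w(z)=w(z)$ for $|z|\le N/2$. Using brackets for indicators, we get
$$\big|2\pi\,z\cdot\bar w(z)-1\big|\le\big[|z|\le2r\big]+\big[|z|\ge R\big]+\frac{2\pi|z|}r\big[|z|\ge N/2\big].$$
By (2), the mean of the right side under $p$ is
$$O\Big(r^2\alpha^2\ln s+\frac{s^4}{R^2}+\frac{s^4}{rN}\Big)=O(1/s).$$
Together with (4), this yields
$$S=\mathbf E\operatorname{div}F(X)+O\big(nK^2(\ln s)/s\big). \tag{7}$$

*Second evaluation.* Put $\sigma:=\sqrt{n\ln s}$. Lemma 6 implies $c(z)=O(K\sigma)$. Summing increments along a lattice path, it also implies $|c(z)-c(0)|=O(K\sigma\alpha|z|)$. Since $\sum_z\theta_r(z)=1+O(1/r)$ and $\alpha r=1/s$, we obtain
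$$\sum_zc(z)\theta_r(z)=c(0)+O(K\sigma/s).$$
For the other term, (1) gives
$$\sum_z\theta_R(z)\nabla U(\phi(z))=\alpha^{-1}\sum_z\theta_R(z)\xi(z)+\alpha^{-2}\sum_z(\Delta\theta_R)(z)\,\phi(z).$$
The vectors $\xi(z)$ on the support of $\theta_R$ are independent. Also, $\sum_z\theta_R(z)^2$ and $\sum_z|\Delta\theta_R(z)|$ are both $O(R^{-2})$. As $\alpha R=s$, the expected norm of the right side is $O(\sqrt n/s+\sigma/s^2)$. Hence $\sum_zc(z)\theta_R(z)=O(\sigma/s)$, and (6) gives
$$S=c(0)+O(K\sigma/s). \tag{8}$$

Recall that $c(0)=\mathbf E[F(X)\cdot\nabla U(X)]$. By (7) and (8), the hypothesis of Lemma 3 holds with $\eta=O(nK^2(\ln s)/s)$, and the theorem follows. □

## 4. From Linear Extensions to Matchings

We now apply Theorem 8 to a poset. Section 4.1 constructs the potential, and Section 4.2 shows how to minimize the resulting energy. We assemble the sampler in Section 4.3 and the counting scheme in Section 4.4.

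### 4.1 A Smooth Relaxation of the Order Cone

Writing $t_+:=\max\{t,0\}$, let
$$\psi(t):=\frac1{24}\sum_{j=0}^3(-1)^j\binom3j(t-j)_+^4 .$$
Equivalently, $\psi(t)=\mathbf E(t-Z)_+$, where $Z$ is a sum of three independent uniform variables on $[0,1]$. Thus $\psi$ is convex and $C^3$, vanishes for $t\le0$, and satisfies
$$\psi(t)\ge(t-3)_+,\qquad 0\le\psi''\le1,\qquad|\psi'''|\le1.$$
For an integer $\beta>n^2$, define
$$U(x):=\frac12|x|^2+\Psi(x),\qquad\Psi(x):=\sum_{a\prec b}\psi\big(\beta(x_a-x_b)\big). \tag{9}$$
The sum has at most $n^2/2$ terms, so $U$ is $K$-regular for every $K\ge2n^2\beta^3$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^V$. Although $\gamma(\mathcal C)$ can be as small as $1/n!$, a polynomial value of $\beta$ suffices to concentrate $\mu_U$ on the cone.

**Lemma 9** (Relaxation). *We have $\mu_U(\,\cdot\mid\mathcal C)=\gamma(\,\cdot\mid\mathcal C)$ and $\mu_U(\mathcal C)\ge1-4n^2/\beta$.*

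*Proof.* The first claim holds because $\Psi$ vanishes on $\mathcal C$.

Since $\mathcal C$ is a cone, the norm $|x|$ is independent of the event $x\in\mathcal C$ under $\gamma$. Gaussian concentration gives $\int\mathrm e^{\lambda|x|}\,\mathrm d\gamma\le\mathrm e^{\lambda\sqrt n+\lambda^2/2}$ for $\lambda\ge0$. Therefore, for every vector $y$,
$$\gamma(\mathcal C-y)=\int_{\mathcal C}\mathrm e^{x\cdot y-|y|^2/2}\,\mathrm d\gamma(x)\le\mathrm e^{|y|\sqrt n}\,\gamma(\mathcal C).$$

Let $\nu(x)$ be the maximum of 0 and the differences $x_a-x_b$ with $a\prec b$. Let $u$ be the vector of positions in a fixed linear extension, so that $|u|\le n^{3/2}$. If $\nu(x)\le t$, then $x+tu\in\mathcal C$. Hence $\gamma(\nu\le t)\le\mathrm e^{tn^2}\gamma(\mathcal C)$.

For a standard exponential variable $T$, we have $\mathrm e^{-\Psi(x)}\le\Pr\big(\nu(x)\le(3+T)/\beta\big)$. With $\kappa:=n^2/\beta$, it follows that
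$$\frac1{\mu_U(\mathcal C)}=\frac{\int\mathrm e^{-\Psi}\,\mathrm d\gamma}{\gamma(\mathcal C)}\le\mathbf E\,\mathrm e^{(3+T)\kappa}=\frac{\mathrm e^{3\kappa}}{1-\kappa}.$$
Thus $\mu_U(\mathcal C)\ge(1-\kappa)\mathrm e^{-3\kappa}\ge1-4\kappa$. □

### 4.2 Minimization by Matching

With the potential (9), every term of the energy is either a function of one coordinate or a convex function of the difference of two coordinates. On a grid, such sums can be minimized by a minimum cut (Hochbaum, 2001; Ishikawa, 2003). The following lemma combines that idea with the selection problem of Rhys (1970). We give the construction because its depth matters.

**Lemma 10** (Minimization). *Let $\Phi:\{0,\dots,Q\}^d\to\mathbb Z$ be a sum of terms, each either a function of one coordinate or a convex function of the difference of two coordinates. Suppose the terms are given by integer tables, and that $d$, $Q$, the number of terms, and the absolute values of the entries are at most $M$. Then $\min\Phi$ can be computed by a matching circuit of size $M^{O(1)}$ and depth $O(\log M)$.*

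*Proof.* A term in one coordinate can be written as
$$f(y_i)=f(0)+\sum_{j=1}^Q\big(f(j)-f(j-1)\big)[y_i\ge j].$$
For a convex term, put $f_t:=f(t+1)-2f(t)+f(t-1)\ge0$. Telescoping in both coordinates gives
$$f(y_i-y_{i'})=f(y_i)+f(-y_{i'})-f(0)-\sum_{j,j'=1}^Qf_{j-j'}\,[y_i\ge j]\,[y_{i'}\ge j'].$$
Expand every term in this way and split each coefficient into unit copies. We obtain
$$\Phi(y)=\Phi(0)+\sum_{A\in\mathcal A}A(y)-\sum_{B\in\mathcal B}B(y).$$
Each member of the multiset $\mathcal A$ is an indicator $[y_i\ge j]$ with $j\ge1$. Each member of the multiset $\mathcal B$ is a product of one or two such indicators.

Form a bipartite graph on $\mathcal A$ and $\mathcal B$ by joining $A=[y_i\ge j]$ to $B$ whenever $B$ has a factor $[y_i\ge j']$ with $j'\ge j$. For every $y$, the set
$$\{A:A(y)=1\}\cup\{B:B(y)=0\} \tag{10}$$
is a vertex cover of size $\Phi(y)-\Phi(0)+|\mathcal B|$.

Conversely, take any vertex cover, and let $y$ be the coordinatewise least vector with $B(y)=1$ for all $B$ outside the cover. If $A(y)=1$, then $A$ is adjacent to such a $B$, and so $A$ belongs to the cover. Thus the cover contains the set (10). By Kőnig's theorem, the maximum size of a matching is $\min\Phi-\Phi(0)+|\mathcal B|$.

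To build the graph, reserve $4M$ vertices for each coefficient on each side where it may occur, and leave the unused vertices isolated. Every adjacency bit then depends on a constant number of table entries. The numbers $\Phi(0)$ and $|\mathcal B|$ are sums of polynomially many small integers.

Finally, pad the two sides to a common size $m$. There is a matching of size $t$ exactly when the graph has a perfect matching after we add $m-t$ vertices to each side, each joined to all original vertices of the other side. We test all values of $t$ at once. □

### 4.3 The Sampler

Algorithm 1 replaces the Gaussian noise by sums of random signs and restricts the fields to a fine grid. The exponents are chosen for ease of verification.

---

**Algorithm 1** The Minimum Energy sampler

**Input:** A poset $P$ on $n$ elements, an integer $q\ge\max\{n,2\}$.

**Output:** A linear order on $V$.

1. Set $\beta:=q^3$, $K:=q^{12}$, $s:=q^{84}$, $d:=ns^8$, and $h:=1/(Kds^3)$. Let $m$ be an integer within 1 of $4\pi/h^2$. Define $U$ by (9).
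2. Form a field $\hat\xi$ whose $d$ coordinates are independent, each equal to $h$ times a sum of $m$ independent random signs.
3. Let $\Gamma$ be the set of fields with all coordinates in $\{hj: j\in\mathbb Z,\ |j|\le dms^2\}$.
4. **For all** $v\in V$ **in parallel**, let $\hat X_v$ be the least value of $\phi(0)_v$ among the minimizers $\phi$ of $\mathcal E_{\hat\xi}$ over $\Gamma$.
5. **Return** the elements sorted by $\hat X_v$, with ties broken by index.

---

**Theorem 11.** *The output of Algorithm 1 is within total variation distance $O(1/q)$ of the uniform distribution on $\mathcal L(P)$. The algorithm can be implemented by a matching circuit of size $q^{O(1)}$ and depth $O(\log q)$.*

*Proof.* We first bound the discretization errors. Each coordinate of $\hat\xi$ is within Wasserstein distance $h$ of $\mathcal N(0,mh^2)$, and hence within $2h$ of $\mathcal N(0,4\pi)$. We can thus couple $\hat\xi$ with the Gaussian field $\xi$ so that $\mathbf E|\hat\xi-\xi|\le2dh$. The minimizer is an $s^2$-Lipschitz function of the noise, so
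$$\mathbf E|\phi_{\hat\xi}-\phi_\xi|\le2dhs^2\le2/s.$$

We also have $|\phi_{\hat\xi}|\le s^2|\hat\xi|\le hdms^2$, so some field in $\Gamma$ is within distance $h\sqrt d/2$ of $\phi_{\hat\xi}$. The Hessian of the energy has eigenvalues in $[s^{-4},9K]$. Therefore every minimizer over $\Gamma$ is within distance $2hs^2\sqrt{Kd}$ of $\phi_{\hat\xi}$. Applying this to each coordinate of $\hat X$ gives
$$|\hat X-\phi_{\hat\xi}(0)|\le2hs^2\sqrt{nKd}\le2/s.$$

Since $K\ge2n^2\beta^3$, Theorem 8 applies and yields
$$W(\hat X,\mu_U)\le4/s+O\big(q\cdot q^{36}\cdot q^{-42}\sqrt{\ln q}\,\big)=O(q^{-4}).$$
By Markov's inequality and Lemma 9, we can couple $\hat X$ with $Y\sim\gamma(\,\cdot\mid\mathcal C)$ so that $|\hat X-Y|\le q^{-3}$ except with probability $O(1/q)$.

By Lemma 1, the sorted coordinates of $Y$ are distributed as those of a standard Gaussian vector. Thus two of them are within $2q^{-3}$ of each other with probability $O(n^2q^{-3})=O(1/q)$. Outside these exceptional events, $\hat X$ and $Y$ induce the same order. The order induced by $Y$ is uniform on $\mathcal L(P)$, which proves the first claim.

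For the implementation, identify $\Gamma$ with $\{0,\dots,Q\}^d$, where $Q=2dms^2$. The function $\Phi:=24s^4h^{-4}\mathcal E_{\hat\xi}$ has the form required by Lemma 10, with integer tables and $M=q^{O(1)}$. The tables are computed from the order relation and $\hat\xi$ in depth $O(\log q)$.

Let $y_v$ be the coordinate that represents $\phi(0)_v$. The minimum of $(Q+1)\Phi(y)+y_v$, reduced modulo $Q+1$, is the least value of $y_v$ among the minimizers of $\Phi$. Step 4 therefore consists of $n$ simultaneous applications of Lemma 10. Steps 2 and 5 take depth $O(\log q)$. □

By Lemma 4, a linear extension can thus be sampled within total variation distance $\zeta$ in depth $O(\log^2(n/\zeta))$ and size $(n/\zeta)^{O(1)}$.

### 4.4 The Counting Scheme

The estimators of Brightwell and Winkler (1991) and of Talvitie and Koivisto (2024) choose each poset in a telescoping product after sampling from the previous one. To keep a single round, we use a sequence fixed in advance, adding one element at a time. This completes the scheme.

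**Theorem 12.** *Let $\varepsilon\in(0,1)$ and $\delta\in(0,1/4]$. For every poset $P$ on $n\ge2$ elements, an $(\varepsilon,\delta)$-approximation of $\ell(P)$ can be computed in parallel time*
$$O\big(\log^2(n/\varepsilon)+\log\log\delta^{-1}\big)$$
*and work $(n/\varepsilon)^{O(1)}\log\delta^{-1}$. Both bounds hold in the worst case. An $(\varepsilon,1/4)$-approximation can be computed by a matching circuit of size $(n/\varepsilon)^{O(1)}$ and depth $O(\log(n/\varepsilon))$.*

*Proof.* List the elements arbitrarily as $v_1,\dots,v_n$, and let $P_i$ be the poset induced by the first $i$ of them. For $\tau\in\mathcal L(P_{i-1})$, let $Z_i(\tau)$ be the number of positions at which inserting $v_i$ gives a linear extension of $P_i$.

By transitivity, all predecessors of $v_i$ in $\tau$ come before all its successors. Hence $1\le Z_i\le n$. Every linear extension of $P_i$ arises from exactly one insertion, so
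$$\ell(P)=\prod_{i=2}^n\mathbf EZ_i,$$
where each expectation is over a uniform $\tau\in\mathcal L(P_{i-1})$.

Suppose first that exact samples are available. Let $\bar Z_i$ be the average of
$$T:=\lceil8n^4\varepsilon^{-2}\ln(32n)\rceil$$
independent copies of $Z_i$. By Hoeffding's inequality, $|\bar Z_i-\mathbf EZ_i|\le\varepsilon/(4n)$ for all $i$, except with probability at most $1/16$. Since $\mathbf EZ_i\ge1$, we then have
$$\Big|\sum_{i=2}^n\ln\bar Z_i-\ln\ell(P)\Big|\le\varepsilon/3 .$$
The logarithms and the final conversion to floating point are table lookups on $O(\log(n/\varepsilon))$ bits. We choose the precision so that they add at most $\varepsilon/3$ to the logarithmic error. The output is then within a factor $\mathrm e^{2\varepsilon/3}\le1+\varepsilon$ of $\ell(P)$.

Now draw all the samples simultaneously by Algorithm 1, with $q$ a sufficiently large constant multiple of $nT$. Set $Z_i:=1$ on any output that is not a linear extension. By Theorem 11, the failure probability grows by at most $1/16$. Evaluating and summing the values $Z_i$ takes logarithmic depth, so we have the claimed matching circuit.

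Lemma 4 removes the matching gates and adds at most $1/16$ to the failure probability. Finally, take the median of $O(\log\delta^{-1})$ simultaneous runs. A run has only $(n/\varepsilon)^{O(1)}$ possible outputs. We find the median by counting, for each possible output, the runs that do not exceed it. This fits the stated bounds on depth and size. □

## 5. From Matchings to Linear Extensions

The use of matchings cannot be avoided, because any scheme for linear extensions also solves the matching problem. The following construction is inspired by the connection between linear extensions and graph entropy (Kahn & Kim, 1995).

**Proposition 13.** *Whether a bipartite graph with $m$ vertices on each side has a perfect matching can be decided, with error probability at most $1/4$, from one $(1/3,1/4)$-approximation of $\ell(P)$ for a poset on $O(m^4)$ elements. The reduction has polynomial size and depth $O(\log m)$.*

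*Proof.* We may assume that $m$ exceeds a fixed constant. Let $A$ and $B$ be the two sides, and put $a\prec b$ for each edge with $a\in A$ and $b\in B$. With $k:=m^3$, add $k$ new elements below each $a\in A$ and $k$ new elements above each $b\in B$. Let $P$ be the resulting poset, on $n=2m(k+1)$ elements. Every entry of its order matrix is a constant or a single adjacency bit.

Apply Lemma 1 with uniform variables on $[0,1]$ and integrate out the new elements. Substituting $y_a:=x_a$ and $y_b:=1-x_b$ gives
$$\frac{\ell(P)}{n!}=\int_{\mathcal S}\prod_{v\in A\cup B}y_v^k\,\mathrm dy,$$
where $\mathcal S$ is the set of $y\in[0,1]^{A\cup B}$ with $y_a+y_b\le1$ for every edge $ab$.

If there is a perfect matching, then $\prod_vy_v\le4^{-m}$ on $\mathcal S$. Hence $\ell(P)/n!\le4^{-mk}$.

Otherwise, Kőnig's theorem provides an independent set of size $m+1$. Let $y^*$ equal $(1+1/m)/2$ on this set and $(1-1/m)/2$ elsewhere. Then $y^*\in\mathcal S$, and Bernoulli's inequality gives
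$$4^m\prod_vy_v^*=\Big(1+\frac1m\Big)^2\Big(1-\frac1{m^2}\Big)^{m-1}\ge\Big(1+\frac1m\Big)^2\Big(1-\frac1m+\frac1{m^2}\Big)\ge1+\frac1m .$$
The box $\prod_v[0,y_v^*]$ lies in $\mathcal S$. Integrating over it yields
$$\frac{\ell(P)}{n!}\ge\frac{\big(\prod_vy_v^*\big)^{k+1}}{(k+1)^{2m}}\ge4^{-mk}\,\frac{2^{m^2}}{(2m^3+2)^{2m}}\ge4\cdot4^{-mk}$$
for large $m$. Comparing the estimate with $2\,n!\,4^{-mk}$, stored to constant relative precision, distinguishes the two cases. □

Together, Theorem 12 and Proposition 13 show that the two problems reduce to each other in logarithmic depth, with a single round of queries.

## 6. Discussion

We have shown that the linear extensions of any poset can be approximately counted, and almost uniformly sampled, in $\mathrm{RNC}^2$. Apart from one round of matching tests, the entire computation has logarithmic depth.

The scheme is not practical. The torus in Algorithm 1 has side length $q^{336}$, and the reduction to matching enlarges the instance further. These exponents can surely be lowered, but we do not expect this construction to compete with Markov chains in total work. Can polylogarithmic depth be combined with a small polynomial amount of work? Can the work of the sampler depend only polylogarithmically on the inverse error?

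Derandomization also remains open. A deterministic parallel matching algorithm would remove the randomness of Lemma 4, but the random field would remain.

Finally, Theorem 8 makes no reference to partial orders. It converts a parallel algorithm for minimizing the lattice energy into a parallel sampler, for any regular potential. It would be interesting to find other counting and integration problems whose energies can be minimized in small depth.

## Appendix A. Deferred Proof of Lemma 3

Let $Y_t^x$ solve $\mathrm dY_t=-\nabla U(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$ with $Y_0=x$, where $B_t$ is a Brownian motion. This process has stationary distribution $\mu_U$, and $Y_t^x$ is $C^2$ in $x$. For unit vectors $u$ and $v$, its directional derivatives satisfy
$$\frac{\mathrm d}{\mathrm dt}\partial_uY=-\nabla^2U(Y)\,\partial_uY,\qquad\frac{\mathrm d}{\mathrm dt}\partial_u\partial_vY=-\nabla^2U(Y)\,\partial_u\partial_vY-\nabla^3U(Y)[\partial_uY,\partial_vY].$$
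Regularity of $U$ therefore gives
$$|\partial_uY_t|\le\mathrm e^{-t},\qquad|\partial_u\partial_vY_t|\le\int_0^t\mathrm e^{-(t-r)}K\mathrm e^{-2r}\,\mathrm dr\le K\mathrm e^{-t}. \tag{11}$$

Let $f$ be 1-Lipschitz. For $\tau>0$, put $f_\tau(x):=\mathbf Ef(x+\tau Z)$, where $Z$ is a standard Gaussian vector. Then
$$|f_\tau-f|\le\tau\sqrt n,\qquad|\nabla f_\tau|\le1,\qquad\|\nabla^2f_\tau\|\le1/\tau.$$
Write $\mu_U(f_\tau)$ for the mean of $f_\tau$ under $\mu_U$, and define
$$\Theta(x):=\int_0^\infty\big(\mathbf Ef_\tau(Y_t^x)-\mu_U(f_\tau)\big)\,\mathrm dt.$$
By (11) and stationarity, the integrand and its first two derivatives decay exponentially in $t$, locally uniformly in $x$. Thus $\Theta$ is $C^2$, with $|\nabla\Theta|\le1$ and $\|\nabla^2\Theta\|\le K+1/\tau$. Integrating Kolmogorov's backward equation over $t$ gives
$$\operatorname{div}\nabla\Theta-\nabla\Theta\cdot\nabla U=\mu_U(f_\tau)-f_\tau .$$

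The map $\nabla\Theta/(K+1/\tau)$ is a test map, so the hypothesis yields $|\mathbf Ef_\tau(X)-\mu_U(f_\tau)|\le\eta(K+1/\tau)$. Hence
$$W(X,\mu_U)\le2\tau\sqrt n+\eta(K+1/\tau),$$
and the choice $\tau=\sqrt\eta$ completes the proof. □
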